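# Robust Multi-Hypothesis Testing with a Near-Linear Number of Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of moment functions in moment-constrained robust testing of $m$ hypotheses is studied. Each hypothesis has a known nominal distribution on a finite alphabet of arbitrary size, and is replaced by the set of all distributions that match $K$ of its moments. The *overhead* of a choice of moment functions is the factor by which it reduces the smallest squared Hellinger distance between hypotheses. This factor governs the growth in sample size at small error probabilities. The standard pairwise construction uses order $m^2$ functions. It is shown that $O(m^{1+1/s}\log m)$ functions achieve overhead $O(s^2)$, for all nominal distributions and every integer $s\ge1$. When the nonzero nominal probabilities of each symbol are within a factor $m^{o(1)}$ of each other, $m^{1+o(1)}$ functions achieve an overhead bounded by an absolute constant. Conversely, there are nominal distributions with likelihood ratios at most 2 for which any $K$ functions have overhead $\Omega(m/K)$, and any fixed overhead below 2 requires $\Omega(m^2/\log^2m)$ functions. For likelihood ratios bounded by $m^{o(1)}$, the optimal worst-case overhead is shown to be $m^{o(1)}\max\{1,m/K\}$ for all $K\ge 20\log m$.

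## I. Introduction

In multi-hypothesis testing, observations are used to decide which of $m\ge2$ models generated them. A test designed for exact models can perform poorly when the models are inaccurate. Robust testing, initiated by Huber [2], replaces each nominal distribution by an uncertainty set and minimizes the worst-case error probability.

Uncertainty sets defined by moment constraints are attractive because each hypothesis is described by a short list of numbers. They were studied in the asymptotic Neyman–Pearson setting in [3]. Magesh, Sun, Veeravalli and Zou [1] formulated the Bayesian problem for $m$ such sets, derived the minimax test for one observation from a finite alphabet, and proposed tests for batches of observations. In these works the moment functions $\psi_1,\dots,\psi_K$ are given. However, their choice limits what any robust test can achieve. With too few functions, or badly chosen ones, the sets nearly intersect even when the nominal distributions are far apart. We ask how many moment functions are needed for the robust problem to be almost as easy as the nominal one.

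The theory of tests between convex sets [4], [5], [6] gives a first answer. It assigns a detector to each pair of hypotheses, and each detector yields two moment functions, so order $m^2$ functions suffice. The closest improvement known to us is due to Kamath, Pour, Regehr and Woodruff [7]. Working on locally private hypothesis selection, they showed that $\tilde O(m^{3/2})$ of the pairwise Scheffé sets suffice for a constant-factor guarantee in total variation (TV) distance. Such a guarantee does not preserve sample complexity, which depends on the Hellinger distance.

A related field of study is the compression of observations for testing. Quantizers that preserve Hellinger distance were studied in [8], and feature selection for universal testing was posed as a rank-constrained optimization problem in [9]. The smallest Hellinger distance compatible with given means and variances was found in [10].

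### A. Contributions

We show that a near-linear number of moment functions is necessary and sufficient, in the following sense. None of the bounds depends on the size of the alphabet.

- For arbitrary nominal distributions, $O(m^{1+1/s}\log m)$ functions preserve every pairwise Hellinger distance within a factor $O(s)$ (Theorem 1). Thus, for each $\gamma>0$, a bounded overhead is possible with $O_\gamma(m^{1+\gamma})$ functions, and overhead $O(\log^2 m)$ is possible with $O(m\log m)$ functions.
- If the nonzero nominal probabilities of each symbol are within a factor $m^{o(1)}$ of each other, then $m^{1+o(1)}$ functions give an overhead bounded by an absolute constant (Theorem 2).
- If all likelihood ratios are at most $B$, then any budget $K\ge20\log m$ allows overhead $O(B^2\max\{1,m/K\}\log^4m)$ (Theorem 3).
- Even for likelihood ratios at most 2, overhead of order $m/K$ is unavoidable in the worst case, and any fixed overhead below 2 needs $\Omega(m^2/\log^2m)$ functions (Theorem 4).

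Under the condition in the second item, the required exponent of $m$ therefore drops from 2 to 1 as the allowed overhead passes between two absolute constants.

## II. Problem Setup

Let $\mathcal X$ be a finite alphabet, and let $Q_1,\dots,Q_m$ be distinct nominal distributions with mass functions $q_1,\dots,q_m$. We write $E_i$ for expectation under $Q_i$. Logarithms are natural, and $C$ denotes an absolute constant. Given $\psi=(\psi_1,\dots,\psi_K)$ and a radius $\eta\ge0$, the uncertainty sets of [1] are

$$\mathcal P_i^\eta=\{P:\ |E_P\psi_k-E_i\psi_k|\le\eta,\ k\in[K]\},\qquad i\in[m].$$

The Hellinger distance $h$ is given by

$$h^2(P,P')=\tfrac12\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2=1-\sum_x\sqrt{p(x)p'(x)}.$$

Let $h_{ij}=h(Q_i,Q_j)$, and let $h^\eta_{ij}$ be the minimum distance between $\mathcal P_i^\eta$ and $\mathcal P_j^\eta$. Put $\rho=\min_{i\ne j}h_{ij}$ and $\rho^\eta_\psi=\min_{i\ne j}h^\eta_{ij}$. The **overhead** of $\psi$ is

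$$D(\psi)=(\rho/\rho_\psi^0)^2\in[1,\infty].$$

The goal is to choose $\psi$, knowing the nominal distributions, so that both $K$ and $D(\psi)$ are small.

To see the operational meaning of $D$, let $P_E^*(n)$ be the minimax Bayes error over the uncertainty sets, with equal priors and $n$ i.i.d. observations. With $r=\rho^\eta_\psi$,

$$\frac1{2m}(1-r^2)^{2n}\le P_E^*(n)\le m(1-r^2)^n.\tag{1}$$

Indeed, two closed convex sets at Hellinger distance at least $r$ admit a test with both error probabilities at most $(1-r^2)^n$ [4], [5]. Choosing a hypothesis that wins all its pairwise tests gives the upper bound. The lower bound follows by applying $\sum\min(p,p')\ge\frac12(\sum\sqrt{pp'})^2$ to the $n$-fold products of a closest pair.

For $0<r^2\le1/2$ and $\delta\le(2m)^{-2}$, error $\delta$ therefore requires $\Theta(r^{-2}\log(1/\delta))$ observations. The same holds for the nominal problem with $r=\rho$. In this regime, $D(\psi)$ is, up to absolute constants, the factor by which the sample size grows.

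**Remark 1.** The distance $\rho^\eta_\psi$ is nonincreasing in $\eta$, and by compactness it tends to $\rho^0_\psi$ as $\eta\to0$. Hence lower bounds on the overhead hold at every radius, and upper bounds hold within a factor of 2 at all sufficiently small radii.

We say that the nominal distributions have **dynamic range at most $B$** if $q_i(x)\le Bq_j(x)$ whenever $q_j(x)>0$. Their supports may differ. For example, empirical distributions of training sequences of length at most $B$ have this property. We say that the **likelihood ratios are at most $B$** if the inequality holds for all $i,j,x$.

For $y,z\ge0$, with the convention $0/0=0$, define

$$F(y,z)=\frac{y-z}{y+z},\qquad \Delta(y,z)=\frac{(y-z)^2}{y+z}.$$

The function $\Delta$ is jointly convex and satisfies $(\sqrt y-\sqrt z)^2\le\Delta(y,z)\le2(\sqrt y-\sqrt z)^2$. Writing $\Delta(P,P')=\sum_x\Delta(p(x),p'(x))$, we obtain

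$$2h^2(P,P')\le\Delta(P,P')\le4h^2(P,P'),\qquad \Delta(y,w)\le4\Delta(y,z)+4\Delta(z,w).\tag{2}$$

## III. Insights from the Binary Case

For one pair with positive mass functions, the two functions $\varphi=\sqrt{q_j/q_i}$ and $1/\varphi$ preserve $h_{ij}$ exactly. This follows from $\sum\sqrt{pp'}\le\frac12(E_P\varphi+E_{P'}\varphi^{-1})$. Doing this for all pairs uses $m(m-1)$ functions. The next two claims allow different pairs to share functions.

Call $f$ *admissible* if both $f$ and $f^2$ belong to $\operatorname{span}\{1,\psi_1,\dots,\psi_K\}$. Define

$$G_{ij}(f)=\frac{(E_if-E_jf)^2}{E_if^2+E_jf^2}.$$

**Claim 1.** *For every $f$, $G_{ij}(f)\le\Delta(Q_i,Q_j)$. If $f$ is admissible, then $G_{ij}(f)\le4(h^0_{ij})^2$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$(E_Pf-E_{P'}f)^2\le\Delta(P,P')\,(E_Pf^2+E_{P'}f^2).$$

This gives the first assertion. For admissible $f$, the four moments are constant on $\mathcal P_i^0\times\mathcal P_j^0$, and (2) gives the second. ∎

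**Claim 2.** *For $a\ne b$, let $g(x)=F(q_b(x),q_a(x))$ and*

$$\Phi(P)=\Big(2|E_Pg-E_ag|+\tfrac12E_Pg^2\Big)^{1/2}.$$

*Then $\Phi(Q_b)-\Phi(Q_a)\ge h_{ab}$, and $|\Phi(P)-\Phi(P')|\le5h(P,P')$ for all distributions $P,P'$.*

*Proof.* Both $E_bg-E_ag$ and $E_ag^2+E_bg^2$ equal $\Delta=\Delta(Q_a,Q_b)$. Hence

$$\Phi(Q_b)-\Phi(Q_a)\ge\sqrt{2\Delta}-\sqrt{\Delta/2}=\sqrt{\Delta/2}\ge h_{ab}.$$

For $u\in\{g,g^2\}$ we have $|u|\le|g|$. Factoring $p-p'$ as a difference of squares and using the Cauchy–Schwarz inequality,

$$|E_Pu-E_{P'}u|\le\sqrt2\,h(P,P')\Big(\sqrt{E_Pg^2}+\sqrt{E_{P'}g^2}\Big)\le2h(P,P')\big(\Phi(P)+\Phi(P')\big).$$

Thus $|\Phi(P)^2-\Phi(P')^2|\le5h(P,P')(\Phi(P)+\Phi(P'))$, which gives the Lipschitz bound. ∎

By Claim 2, the two moments designed for $\{a,b\}$ also separate every other pair on which $\Phi$ changes appreciably.

## IV. Robust Multi-Hypothesis Testing with Few Moments

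We first treat arbitrary nominal distributions. We then obtain an absolute bound on the overhead under a condition on the dynamic range. Finally, we consider fewer moment functions than hypotheses.

### A. Arbitrary Nominal Distributions

**Theorem 1.** *For any nominal distributions and any integer $s\ge1$, the following hold.*

*(i) There are $K\le8m^{1+1/s}\log m$ moment functions with values in $[-1,1]$ such that, for all $i\neq j$ and $\eta\ge0$,*

$$h^\eta_{ij}\ge\frac{h_{ij}}{10s}-\sqrt\eta.$$

*In particular, $D(\psi)\le100s^2$.*

*(ii) There are $K\le4m^{1+1/s}\log m$ indicator functions such that, for all $i\ne j$,*

$$\max_k|E_i\psi_k-E_j\psi_k|\ge\frac{\mathrm{TV}(Q_i,Q_j)}{2s-1}.$$

The proof rests on a covering lemma. It uses the greedy spanner of [11], together with the device of removing spanners repeatedly, which is familiar from fault-tolerant spanners [12].

**Lemma 1.** *Let $\varrho$ be a metric on $[m]$. Suppose that for each pair $e=\{a,b\}$ there is a function $\Phi_e:[m]\to\mathbb R$ with $|\Phi_e(a)-\Phi_e(b)|\ge\varrho(a,b)$. Say that $e$ covers $\{i,j\}$ if*

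$$|\Phi_e(i)-\Phi_e(j)|\ge\frac{\varrho(i,j)}{2s-1}.$$

*Then some set of at most $4m^{1+1/s}\log m$ pairs covers all pairs.*

*Proof.* Given a graph on $[m]$, scan its edges in order of increasing length $\varrho$. Keep an edge unless its endpoints are already joined by a path of kept edges with at most $2s-1$ times its length. The kept edges form a *spanner*.

A spanner has no cycle with at most $2s$ edges, since the last edge of such a cycle would have been rejected. It therefore has at most $M=2m^{1+1/s}$ edges. Otherwise it would have a subgraph of minimum degree above $m^{1/s}+1$. In that subgraph, the nonbacktracking walks of $s$ steps from one vertex would have more than $m$ distinct endpoints.

Suppose that $u\ge1$ pairs are still uncovered. From the graph they form, remove a spanner, then a spanner of what remains, and so on until no edge is left. This produces at least $u/M$ disjoint layers.

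Choose a pair $e=\{a,b\}$ in the last layer. Every layer contains a path from $a$ to $b$ of length at most $(2s-1)\varrho(a,b)$. Along this path $\Phi_e$ changes by at least $\varrho(a,b)$, so $e$ covers one of its edges. Hence $e$ covers at least $u/M$ uncovered pairs.

After $t$ such choices, at most $\binom m2\exp(-t/M)$ pairs remain. The procedure stops within $M\log\binom m2+1\le2M\log m$ steps. ∎

*Proof of Theorem 1.* For (i), apply Lemma 1 to the metric $h_{ij}$ and the functions $i\mapsto\Phi(Q_i)$ of Claim 2. For each chosen pair, use $g$ and $g^2$ as moment functions.

Let $\Phi$ belong to a chosen pair that covers $\{i,j\}$. For $P\in\mathcal P_i^\eta$ we have $|\Phi(P)^2-\Phi(Q_i)^2|\le5\eta/2$, so $|\Phi(P)-\Phi(Q_i)|\le\sqrt{5\eta/2}$. The same holds for $P'\in\mathcal P_j^\eta$ and $Q_j$. By Claim 2,

$$5h(P,P')\ge\frac{h_{ij}}{2s-1}-2\sqrt{5\eta/2},$$

which proves (i).

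For (ii), apply Lemma 1 to the TV metric with $\Phi_{\{a,b\}}(i)=Q_i\{q_b>q_a\}$, and use the indicators of the chosen sets. ∎

**Remark 2.** These constructions use a number of operations polynomial in $m$ and $|\mathcal X|$. In (ii), $\mathcal P_i^\eta$ contains the TV ball of radius $\eta$ around $Q_i$, and the sets are disjoint whenever $\eta<\min_{i\ne j}\mathrm{TV}(Q_i,Q_j)/(4s-2)$. The case $s=2$ of (ii) has the exponent $3/2$ of [7].

### B. Subpolynomial Dynamic Range: Constant Overhead

In Theorem 1, the overhead grows as the exponent approaches 1. The next result removes this growth for dynamic range $m^{o(1)}$.

**Theorem 2.** *Suppose that the dynamic range is at most $B$, where $1\le B\le m/2$, and let $\beta=\log(2B)/\log m$. There are*

$$K\le m^{1+C\sqrt{\beta\log(2/\beta)}}$$

*moment functions with $D(\psi)\le32000$. In particular, $K=m^{1+o(1)}$ if $B=m^{o(1)}$.*

We have not optimized the constant. The proof first finds, among the pairs not yet separated, a dense subgraph whose random walk has few large eigenvalues. It then separates a constant fraction of the edges of that subgraph using few functions per vertex.

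For a graph $H$ without isolated vertices, let $v(H)$ and $e(H)$ be its numbers of vertices and edges. Let $A$ be the transition operator of its simple random walk, and $\mu(i)=\deg(i)/(2e(H))$ its stationary distribution. Let $(I,J,L)$ be three consecutive states of the stationary walk, and let $\mathbb E$ denote expectation over them. Thus $(I,J)$ is a uniformly random oriented edge. Norms and inner products of vertex functions are taken in $L_2(\mu)$, where $A$ is self-adjoint. Let $R_\tau(H)$ be the number of eigenvalues of $A$ with modulus greater than $\tau$.

**Lemma 2.** *Let $0<\kappa<1$ and $k=\lceil(4/\kappa)\log(1/\kappa)\rceil$. Every graph on $[m]$ with $u\ge1$ edges has a nonempty subgraph $H$ without isolated vertices such that*

$$\frac{e(H)}{v(H)}\ge\frac u{m^{1+\kappa}},\qquad R_\tau(H)\le\tau^{-2k}(2m)^\kappa\exp(8/\kappa)\quad\text{for all }\tau\in(0,1).$$

The proof is in Appendix A. The choice of subgraph goes back to Erdős and Simonovits [13], and the link between small-set expansion and the number of large eigenvalues is due to Arora, Barak and Steurer [14]. The main step is the following.

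**Lemma 3.** *Suppose that the dynamic range is at most $B$. Let $H$ be a graph on a subset of $[m]$ without isolated vertices, and let $R=R_\tau(H)$ with $\tau=1/(160B)$. There are at most $v(H)(R+2)^2$ moment functions, and an admissible function $f_{ij}$ for each oriented edge, such that*

$$\mathbb E\,G_{IJ}(f_{IJ})\ge\frac1{8000}\,\mathbb E\,\Delta(Q_I,Q_J).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the eigenvectors counted by $R$, and let $\xi_1,\dots,\xi_R$ be an orthonormal basis of its range.

Fix a symbol $x$, and write $p_i=q_i(x)$. For $y\ge0$, let $\phi_y$ be the vertex function $\phi_y(l)=F(y,p_l)$. Define

$$f^*_{ij}=F(p_i,(Ap)_i)+2(A\phi_{p_i})(j),\qquad f_{ij}=F(p_i,(Ap)_i)+2(\Pi A\phi_{p_i})(j).$$

As a function of $x$, $f_{ij}$ is a linear combination of the $R+1$ functions

$$F(p_i,(Ap)_i),\qquad \langle\xi_\alpha,A\phi_{p_i}\rangle\quad(\alpha\in[R]).$$

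The coefficients are $1$ and $2\xi_\alpha(j)$, which do not depend on $x$. The functions themselves do not depend on $j$. For each vertex $i$, take these functions and all their products of degree two as moment functions. This makes every $f_{ij}$ admissible and uses at most $v(H)(R+2)^2$ functions.

Let $\mathcal E=\mathbb E\,\Delta(p_I,p_J)$. We will show that, for every $x$,

$$\mathbb E[(p_I-p_J)f_{IJ}]\ge\mathcal E/8,\qquad \mathbb E[(p_I+p_J)f_{IJ}^2]\le121\,\mathcal E.\tag{3}$$

Since $F$ is scale invariant, we may assume that all $p_i$ lie in $Y=\{0\}\cup[1,B]$.

*Step 1: the functions before projection.* Set

$$\mathcal E_1=\mathbb E\,\Delta(p_I,(Ap)_I),\qquad\mathcal E_2=\mathbb E\,\Delta(p_I,p_L).$$

By (2), $\mathcal E_2\le8\mathcal E$. By convexity, $\mathcal E_1\le\mathcal E$ and $\mathbb E\,\Delta(p_I,(Ap)_J)\le\mathcal E_2$. Applying (2) with intermediate point $(Ap)_J$ then gives $\mathcal E\le4(\mathcal E_1+\mathcal E_2)$.

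Conditioning on $I$ shows that

$$\mathbb E[(p_I-p_J)F(p_I,(Ap)_I)]=\mathbb E[(p_I+p_J)F(p_I,(Ap)_I)^2]=\mathcal E_1.$$

Next, $(A\phi_{p_I})(J)=\mathbb E[F(p_I,p_L)\mid I,J]$. The triples $(I,J,L)$ and $(L,J,I)$ have the same law, and $F$ is antisymmetric. Therefore

$$\mathbb E[p_JF(p_I,p_L)]=0,\qquad \mathbb E[p_IF(p_I,p_L)]=\mathbb E[p_IF(p_I,p_L)^2]=\mathcal E_2/2.$$

It follows that

$$\mathbb E[(p_I-p_J)f^*_{IJ}]=\mathcal E_1+\mathcal E_2\ge\mathcal E/4.\tag{4}$$

Since $p_J\le2p_I+2\Delta(p_I,p_J)$ and $|F|\le1$,

$$\mathbb E[(p_I+p_J)F(p_I,p_L)^2]\le\tfrac32\mathcal E_2+2\mathcal E\le14\,\mathcal E.$$

Jensen's inequality now gives

$$\mathbb E[(p_I+p_J)(f^*_{IJ})^2]\le2\mathcal E_1+8\cdot14\,\mathcal E\le114\,\mathcal E.\tag{5}$$

*Step 2: the projection error.* Let $T=(\mathrm{Id}-\Pi)A$. Since $\tau\le1/2$, every vertex function $w$ satisfies

$$\|Tw\|^2\le\tau^2\|(\mathrm{Id}-\Pi)w\|^2\le2\tau^2\langle w,(\mathrm{Id}-A)w\rangle=\tau^2\,\mathbb E(w_I-w_J)^2.$$

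Also $\mathbb E(p_I-p_J)^2\le2B\mathcal E$. Hence, if $w_l$ is a $\Lambda$-Lipschitz function of $p_l\in Y$, then $\|Tw\|\le\Lambda\tau\sqrt{2B\mathcal E}$.

On $Y$, the function $F(0,\cdot)$ is 1-Lipschitz and $F(1,\cdot)$ is 2-Lipschitz. For $y\ge1$, the derivative $\partial_yF(y,z)=2z/(y+z)^2$ is $(2/y^2)$-Lipschitz in $z$. Pointwise on the vertices,

$$\bar r:=\sup_{y\in Y}|T\phi_y|\le|T\phi_0|+|T\phi_1|+\int_1^B|T\partial_y\phi_y|\,dy.$$

By Minkowski's inequality, $\|\bar r\|\le(1+2+2)\tau\sqrt{2B\mathcal E}$. Since $|f_{ij}-f^*_{ij}|\le2\bar r(j)$,

$$\mathbb E[(p_I+p_J)(f_{IJ}-f^*_{IJ})^2]\le8B\|\bar r\|^2\le400B^2\tau^2\mathcal E=\mathcal E/64.\tag{6}$$

By the Cauchy–Schwarz inequality and (6), replacing $f^*$ by $f$ changes the left side of (4) by at most $\mathcal E/8$. By (5), (6) and the triangle inequality, the second moment in (3) is at most $(\sqrt{114}+1/8)^2\mathcal E\le121\mathcal E$. This proves (3).

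*Step 3: summing over the alphabet.* Let $\bar\Delta=\mathbb E\,\Delta(Q_I,Q_J)$, $S_{ij}=E_if_{ij}-E_jf_{ij}$ and $V_{ij}=E_if_{ij}^2+E_jf_{ij}^2$. Summing (3) over $x$ gives $\mathbb ES_{IJ}\ge\bar\Delta/8$ and $\mathbb EV_{IJ}\le121\bar\Delta$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,G_{IJ}(f_{IJ})\ge\frac{(\mathbb ES_{IJ})^2}{\mathbb EV_{IJ}}\ge\frac{\bar\Delta}{7744}.\qquad∎$$

*Proof of Theorem 2.* Adding moment functions can only increase the distances $h^0_{ij}$, so different groups of pairs may be treated separately.

First apply Theorem 1(i) with $s=\lceil\log m\rceil$. This uses $O(m\log m)$ functions and gives $h^0_{ij}\ge\rho$ whenever $h_{ij}\ge10s\rho$.

By (2), the remaining pairs have $\Delta(Q_i,Q_j)\in[2\rho^2,400s^2\rho^2]$. Divide them into $O(\log(2s))$ classes, in each of which $\Delta(Q_i,Q_j)\in[\sigma,2\sigma]$ for some $\sigma\ge2\rho^2$. Fix a class. Call a pair in it *separated* once there is an admissible $f$ with $G_{ij}(f)\ge\sigma/16000$. By Claim 1, a separated pair has $(h^0_{ij})^2\ge\rho^2/32000$.

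Suppose that $u_t\ge1$ pairs are not separated at the start of round $t$. Apply Lemma 2 to their graph to obtain $H_t$, and add the moment functions of Lemma 3. The variable $G_{IJ}(f_{IJ})$ is at most $2\sigma$ by Claim 1, and its mean is at least $\sigma/8000$. Hence at least a fraction $1/32000$ of the edges of $H_t$ become separated. By Lemma 2,

$$v(H_t)\le32000\,m^{1+\kappa}\,\frac{u_t-u_{t+1}}{u_t}.$$

The fractions on the right sum to at most $\sum_{l\le m^2}1/l\le1+2\log m$. Over all classes, the number of functions is therefore

$$K\le C\,m^{1+\kappa}\,\bar R^2\log^2(2m),\qquad \bar R=(160B)^{2k}(2m)^\kappa\exp(8/\kappa).$$

Take $\kappa=\sqrt{\beta\log(2/\beta)}$, which lies in $[\beta/2,1)$. Then $k\le C\kappa^{-1}\log(2/\beta)$ and $\log(160B)\le8\beta\log m$. Moreover,

$$\kappa^2\log m=\log(2B)\log(2/\beta)\ge\log^22.$$

These bounds give $\log\bar R\le C\kappa\log m$. The last one also gives $\kappa\log m\ge(\log2)\sqrt{\log m}$, so constants and logarithmic factors can be absorbed into $m^{C\kappa}$. Thus $K\le m^{1+C\kappa}$. ∎

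### C. Fewer Moment Functions Than Hypotheses

**Theorem 3.** *Suppose that the likelihood ratios are at most $B$. For every integer $K\ge20\log m$, there are $K$ moment functions with*

$$D(\psi)\le CB^2\max\{1,m/K\}\log^4m.$$

*Proof.* Define a metric by $\varrho(i,j)^2=\sum_x(q_i-q_j)^2/q_1$, summing over the common support. By (2), $\varrho(i,j)^2\ge4h_{ij}^2/B$.

For $e=\{a,b\}$, let $g_e=(q_a-q_b)/(q_1\varrho(a,b))$ on the support, and zero elsewhere. Then $E_1g_e^2=1$ and $E_ag_e-E_bg_e=\varrho(a,b)$. Apply Lemma 1 with $\Phi_e(i)=E_ig_e$ and $s=\lceil\log m\rceil$. It selects at most $11m\log m$ of these functions.

Let $\ell=\lceil8\log m\rceil$, so that $2\ell\le K$. Divide the selected functions into at most $\lfloor K/(2\ell)\rfloor$ groups, each of size at most $t=C\max\{1,m/K\}\log^2m$. For each group, form $\ell$ independent sums $f=\sum_e\pm g_e$ with uniform random signs. Use each $f$ and $f^2$ as moment functions.

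Fix $\{i,j\}$, and consider a sum $f$ from a group containing a function that covers it. Conditioning on all signs except the sign of that function shows that $|E_if-E_jf|\ge\varrho(i,j)/(2s)$ with probability at least $1/2$. By Markov's inequality, $E_1f^2\le4t$ with probability at least $3/4$. When both events occur,

$$G_{ij}(f)\ge\frac{\varrho(i,j)^2}{32s^2Bt}\ge\frac{h_{ij}^2}{8s^2B^2t}.$$

All $\ell$ sums fail with probability at most $(3/4)^\ell\le m^{-2}$. Some choice of signs therefore works for every pair, and Claim 1 gives $D(\psi)\le32s^2B^2t$. ∎

## V. Converse Results

The following bounds hold for all moment functions, with no restriction on their form or size.

**Theorem 4.** *Let $0<\varepsilon\le1/12$, $\theta=\varepsilon2^{-m/2}$ and $N=\binom m2$. On $\mathcal X=\{-1,1\}^m$, let*

$$q_i(x)=2^{-m}(1+\theta x_i),\qquad i\in[m].$$

*These distributions have likelihood ratios at most 2. For any $K\ge1$ moment functions:*

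*(i) $D(\psi)\ge(1-\varepsilon)(m-1)/K$.*

*(ii) If $K+1\le\dfrac{\varepsilon^2N}{18\log^2(N/\varepsilon)}$, then $D(\psi)\ge2-12\varepsilon$.*

For (ii) we need a version of the leverage-score reweighting lemma of [15]. A proof is included in Appendix B.

**Lemma 4.** *For any $u_1,\dots,u_N\in\mathbb R^d$, there are weights $\lambda_e\ge0$, not all zero, such that the orthogonal projection $\Pi$ onto*

$$\{(\lambda_e\langle u_e,y\rangle)_{e\in[N]}:y\in\mathbb R^d\}$$

*satisfies $\Pi_{ee}\le2d/N$ for all $e$.*

*Proof of Theorem 4.* In this proof, $\mathbb E$ denotes the uniform average over $\mathcal X$, and $V=\operatorname{span}\{1,\psi_1,\dots,\psi_K\}$. Every pair has

$$h_{ij}^2=\tfrac12\big(1-\sqrt{1-\theta^2}\big)\ge\theta^2/4.$$

(i) Let $w_i$ be the orthogonal projection of the coordinate function $x_i$ onto the mean-zero functions in $V$. The $x_i$ are orthonormal, so $\sum_i\mathbb Ew_i^2\le K$. Also $\mathbb Ew_i^2\le1$, so $|w_i|\le2^{m/2}$.

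Hence $p_i=2^{-m}(1+\theta w_i)$ defines a distribution $P_i\in\mathcal P_i^0$, and $1+\theta w_i\ge1-\varepsilon$. Since $\sum_{i<j}\mathbb E(w_i-w_j)^2\le mK$, some pair satisfies

$$h^2(P_i,P_j)\le\frac{\theta^2\,\mathbb E(w_i-w_j)^2}{8(1-\varepsilon)}\le\frac{\theta^2K}{4(1-\varepsilon)(m-1)}.$$

This proves (i).

(ii) The idea is that too few moments cannot determine the correlations $x_ix_j$. Moving mass onto the event $x_i\ne x_j$ nearly halves the squared Hellinger distance.

We may assume that $\rho^0_\psi>0$. Fix $0<r<\rho^0_\psi$. We have

$$\sum_x\sqrt{pp'}=\inf_{\varphi>0}\tfrac12(E_P\varphi+E_{P'}\varphi^{-1}).$$

The objective is convex in $\varphi$ and linear in $(P,P')$. By Sion's theorem [16], the infimum can be exchanged with the maximum over the compact convex set $\mathcal P_i^0\times\mathcal P_j^0$. By linear programming duality,

$$\max_{P\in\mathcal P_i^0}E_P\varphi=\min\{E_ia:\ a\in V,\ a\ge\varphi\}.$$

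Consequently, for each pair $e=(i,j)$ with $i<j$, there are positive functions $a_e,b_e\in V$ with $a_eb_e\ge1$ and

$$E_i(1-a_e)+E_j(1-b_e)>2r^2.\tag{7}$$

Apply Lemma 4, with $d=K+1$, to the coefficient vectors of the functions $2-a_e-b_e$ in terms of $1,\psi_1,\dots,\psi_K$. For every $x$, the vector $(\lambda_e(2-a_e(x)-b_e(x)))_e$ then lies in the range of $\Pi$.

Let $z(x)=(x_ix_j)_{i<j}$. Each coordinate $Z=(\Pi z)_e$ is a polynomial of degree at most two with $\mathbb EZ^2=\Pi_{ee}\le2(K+1)/N$. For such polynomials and $t\ge2$, the hypercontractive inequality [17, Theorem 9.21] states that $\|Z\|_t\le(t-1)\|Z\|_2$.

Take $t=\log(N/\varepsilon)>2$. The assumption on $K$ gives $\|Z\|_t\le\varepsilon/3$, so

$$\Pr(|Z|>\varepsilon)\le3^{-t}\le\varepsilon/N.$$

Call $x$ *good* if $|(\Pi z(x))_e|\le\varepsilon$ for all $e$. At most a fraction $\varepsilon$ of the symbols are not good.

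Set $w(x)=-(1-2\varepsilon)(z(x)-\Pi z(x))$ for good $x$, and $w(x)=0$ otherwise. By orthogonality,

$$\sum_e\lambda_ew_e(x)\big(2-a_e(x)-b_e(x)\big)=0\quad\text{for all }x.\tag{8}$$

For $e=(i,j)$, define

$$p_e=1+w_e+\theta x_i,\qquad p'_e=1+w_e+\theta x_j.$$

These functions are nonnegative, since $1+w_e\ge1-(1-2\varepsilon)(1+\varepsilon)\ge\varepsilon\ge\theta$. As $a_eb_e\ge1$,

$$(1-a_e)p_e+(1-b_e)p'_e\le\big(\sqrt{p_e}-\sqrt{p_e'}\big)^2.$$

Multiply by $\lambda_e$, sum over $e$, and average over $x$. By (7) and (8), some pair $e=(i,j)$ satisfies

$$2r^2<\mathbb E\big(\sqrt{p_e}-\sqrt{p'_e}\big)^2.$$

The integrand vanishes when $x_i=x_j$, and otherwise it is at most $\theta^2/(1+w_e-\theta)$. For good $x$ with $x_i\ne x_j$, we have $w_e\ge(1-2\varepsilon)(1-\varepsilon)\ge1-3\varepsilon$. Therefore

$$2r^2<\frac12\cdot\frac{\theta^2}{2-4\varepsilon}+\frac{\varepsilon\theta^2}{1-\varepsilon}\le\frac{\theta^2(1+4\varepsilon)}{4(1-2\varepsilon)}.$$

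Letting $r\uparrow\rho_\psi^0$ gives $D(\psi)\ge2(1-2\varepsilon)/(1+4\varepsilon)\ge2-12\varepsilon$. ∎

**Remark 3.** Let $2\le B=m^{o(1)}$ and $K\ge20\log m$. By Theorems 3 and 4(i), the smallest achievable overhead, in the worst case over nominal distributions with likelihood ratios at most $B$, is $m^{o(1)}\max\{1,m/K\}$.

## VI. Conclusion

We studied how many moment constraints are needed to test $m$ hypotheses robustly with nearly the nominal sample size. For arbitrary nominal distributions, any exponent of $m$ above 1 allows bounded overhead, and no exponent below 1 does in the worst case. For dynamic range $m^{o(1)}$, an absolute constant overhead is achievable with $m^{1+o(1)}$ functions, while any fixed overhead below 2 can require $m^{2-o(1)}$.

Two questions remain open. We do not know whether the condition on the dynamic range can be removed from Theorem 2. Also, the proof of Theorem 2 selects an extremal subgraph, and we have not shown that this construction can be carried out in polynomial time.

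## Appendix

### A. Proof of Lemma 2

Let $H$ maximize $e(H)/v(H)^{1+\kappa}$ among nonempty subgraphs. Put $v=v(H)$ and $d=e(H)/v$. Comparison with the whole graph gives $d\ge u/m^{1+\kappa}$.

Every degree in $H$ exceeds $d$, since deleting a vertex of degree at most $d$ would increase the ratio. Hence $H$ has no isolated vertices, and $\mu(i)\ge1/(2v)$. For a vertex set $S$ spanning $e(S)$ edges, maximality gives

$$\Pr(I\in S,J\in S)=\frac{e(S)}{e(H)}\le\Big(\frac{|S|}v\Big)^{1+\kappa}\le4\mu(S)^{1+\kappa}.$$

Let $g\ge0$ have mean 1 under $\mu$ and $\|g\|\le W$, so that $W\ge1$. For $t>W$ we have $\mu(g>t)\le1/W$. Therefore

$$\mathbb E\min(g_I,g_J)^2\le\int_0^W2t\,\mu(g>t)\,dt+4W^{-\kappa}\int_W^\infty2t\,\mu(g>t)\,dt\le6W^{2-\kappa}.$$

Also $\mathbb E\max(g_I,g_J)^2\le2W^2$. By the Cauchy–Schwarz inequality,

$$\langle g,Ag\rangle=\mathbb E[g_Ig_J]\le\sqrt{12}\,W^{2-\kappa/2}.$$

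Now let $w\ge0$ have mean 1. Apply this bound to $g=(w+Aw)/2$ with $W=\|w\|$. All terms in the expansion of $\langle g,Ag\rangle$ are nonnegative, so $\langle g,Ag\rangle\ge\frac12\|Aw\|^2$. Thus

$$\log\|Aw\|^2\le\log7+(1-\kappa/4)\log\|w\|^2.$$

Iterate $k$ times, starting from $w_i=\mathbf 1_{\{i\}}/\mu(i)$, for which $\|w_i\|^2\le2m$. Since $(1-\kappa/4)^k\le\kappa$ and $4\log7\le8$,

$$\|A^kw_i\|^2\le(2m)^\kappa\exp(8/\kappa).$$

The lemma follows from

$$R_\tau(H)\,\tau^{2k}\le\operatorname{tr}A^{2k}=\sum_i\mu(i)\|A^kw_i\|^2.\qquad∎$$

### B. Proof of Lemma 4

Let $\alpha=2d/N$. For $\nu>0$ and $t\in(0,1]^N$, put $M=\nu\,\mathrm{Id}+\sum_et_eu_eu_e^{\mathsf T}$. The function

$$\log\det M-\alpha\sum_e\log t_e$$

diverges as any $t_e\to0$, so it has a minimizer in $t$.

At the minimizer, $t_eu_e^{\mathsf T}M^{-1}u_e\le\alpha$ for every $e$, with equality if $t_e<1$. These $N$ quantities sum to at most $d<\alpha N$, so some $t_e$ equals 1. The inequalities are equivalent to $t_eu_eu_e^{\mathsf T}\preceq\alpha M$.

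Take a limit point $t$ of the minimizers as $\nu\to0$, and set $\lambda_e=\sqrt{t_e}$. Then $\max_e\lambda_e=1$, and

$$\lambda_e^2\langle u_e,y\rangle^2\le\alpha\sum_{e'}\lambda_{e'}^2\langle u_{e'},y\rangle^2\quad\text{for all }y\text{ and }e.$$

Thus every unit vector in the range of $\Pi$ has squared $e$th coordinate at most $\alpha$. This says that $\Pi_{ee}\le\alpha$. ∎

## References

[1] A. Magesh, Z. Sun, V. V. Veeravalli, and S. Zou, "Robust multi-hypothesis testing with moment-constrained uncertainty sets," arXiv:2210.12869.

[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, 1965.

[3] C. Pandit, S. Meyn, and V. V. Veeravalli, "Asymptotic robust Neyman–Pearson hypothesis testing based on moment classes," in *Proc. IEEE ISIT*, 2004.

[4] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[5] L. Birgé, "Sur un théorème de minimax et son application aux tests," *Probab. Math. Statist.*, 1984.

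[6] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, 2015.

[7] G. Kamath, A. F. Pour, M. Regehr, and D. P. Woodruff, "Query-efficient locally private hypothesis selection via the Scheffé graph," 2025.

[8] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, 2024.

[9] D. Huang and S. Meyn, "Feature extraction for universal hypothesis testing via rank-constrained optimization," in *Proc. IEEE ISIT*, 2010.

[10] T. Nishiyama, "A tight lower bound for the Hellinger distance with given means and variances," arXiv:2010.13548.

[11] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[12] S. Chechik, M. Langberg, D. Peleg, and L. Roditty, "Fault tolerant spanners for general graphs," *SIAM J. Comput.*, 2010.

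[13] P. Erdős and M. Simonovits, "Some extremal problems in graph theory," in *Combinatorial Theory and Its Applications*, 1970.

[14] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, 2015.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
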